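\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\setlist{nolistsep}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Minimax deconvolution from two order statistics\\ with bounded errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

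\begin{document}
\maketitle

\begin{abstract}
Two order statistics of $n$ repeated measurements can identify the distributions of the latent variable and the errors, but the known proofs rest on events of vanishing probability and give no rate of convergence. This paper finds the rates when the errors are i.i.d.\ with a $\beta$-H\"older density bounded away from zero on an unknown bounded interval, and the latent variable has an exponential moment. For any ranks $r<s$, every moment of the latent variable is estimable at the parametric rate. For consecutive ranks, a closed-form Kotlarski formula holds on an event of positive probability. If $\beta>\min\{s-1,n-r\}$, the minimax rate for the error density, uniformly between two fixed quantiles, is $(\log N/N)^{\beta/(2\beta+2m+1)}$, where $N$ is the sample size and $m=\min\{r,n-s+1\}$. A compactly supported $\beta$-H\"older latent density is estimable at the same rate, which is optimal up to at most a logarithmic factor. Confidence sets with finite-sample coverage contract at these rates.
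\end{abstract}

\medskip
\noindent\emph{Keywords}: Measurement error, Order statistics, Kotlarski's lemma, Minimax rate, Ascending auction

\section{Introduction}

Suppose a latent variable $\xi$ is measured $n$ times,
\[
X_j=\xi+\eps_j,\qquad j=1,\dots,n,
\]
with i.i.d.\ errors independent of $\xi$, and only two order statistics $X_{(r)}$ and $X_{(s)}$ are recorded. With two unranked measurements, the lemma of \citet{kotlarski} leads to an explicit formula for the distribution of $\xi$, and a theory of estimation and inference has been built on that formula.\footnote{See \citet{livuong} and \citet{kurisu} for convergence rates and \citet{kato} for confidence bands.} This paper supplies a formula and a minimax theory for ranked measurements with bounded errors.

\citet{athey} asked whether two order statistics identify this model, which describes an ascending auction with unobserved heterogeneity. \citet{cho} proved that they do when the errors are light-tailed and bounded on one side. They also gave a consistent estimator under bounded support and left inference open. \citet{luo26} gave a second argument, which covers tails thinner than Gaussian as well, and did not study estimation.\footnote{With other data, identification is obtained by \citet{hernandez} from variation in the number of bidders, by \citet{freyberger} from reserve prices, and by \citet{luosang} from three order statistics.} Both arguments condition on events whose probability tends to zero: a cross-sum of errors near its minimum in the first, an extreme spacing in the second. Identification of this kind often rules out regular estimation \citep{khan}. Moreover, these events shrink faster when $n$ is larger, which suggests that rates deteriorate as bidders are added.\footnote{Even without a latent variable, \citet{menzel} show that recovering the whole parent distribution from an order statistic is irregular. That difficulty comes from the tails. We measure loss between two fixed quantiles in order to isolate the cost of the latent variable.}

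We show that the data are more informative than these arguments suggest. We assume that the error density is $\beta$-H\"older and bounded away from zero on an unknown bounded interval, and that $\xi$ has an exponential moment. The first finding is that the moments of $\xi$ are estimable at the parametric rate, for any two ranks. Take $s-r+1$ independent auctions whose spacings have a sufficiently large sum. Then every lower error lies below every upper error, even across auctions, so the ranking no longer constrains them. This event has positive probability and yields exact moment conditions. For consecutive ranks they can be solved in closed form.

The second finding is the exact cost of the latent variable for estimating the error distribution. If $\beta>\min\{s-1,n-r\}$, the cost is
\[
m=\min\{r,\ n-s+1\}
\]
derivatives: between fixed quantiles, the minimax sup-norm rate for the error density from $N$ auctions is $(\log N/N)^{\beta/(2\beta+2m+1)}$. The upper bound allows $\xi$ to have an unknown distribution, Gaussian or discrete alike. The lower bound holds when that distribution is known. One minimum distance estimator attains both the parametric and the nonparametric rates. It also recovers a compactly supported $\beta$-H\"older latent density at a rate that is optimal up to at most a logarithmic factor. Inverting its criterion gives confidence sets that are valid in finite samples.

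Section~\ref{sec:examples} gives two examples. Section~\ref{sec:model} contains the moment conditions and two stability theorems. Section~\ref{sec:estimation} treats estimation, inference and lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Motivating Examples}\label{sec:examples}

The rates quoted here are for the error density between fixed quantiles, under Assumptions~\ref{as:sampling} and~\ref{as:regular} below.

\begin{example}[Ascending auction]
Bidder $j$ has value $X_j$, the sum of the item's quality $\xi$ and a private component $\eps_j$. The last two dropout prices reveal $X_{(n-2)}$ and $X_{(n-1)}$. The part of price variation due to $\xi$ is of direct empirical interest \citep{hernandez}, and Theorem~\ref{th:formula} estimates it by a ratio of two U-statistics. For every $n\ge4$ and $\beta>2$, the minimax rate for the density of private components is $(\log N/N)^{\beta/(2\beta+5)}$. Recording all of $X_{(2)},\dots,X_{(n-1)}$ would improve it by at most a logarithmic factor.
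\end{example}

\begin{example}[Best wage offers]
A worker with productivity $\xi$ receives $n$ log-wage offers, and a survey records only the best ones \citep{guo}. With the two best offers, $m=1$ and the rate is $(\log N/N)^{\beta/(2\beta+3)}$ for $\beta>1$. Up to a logarithmic factor, this is the best rate available from all $n$ offers.
\end{example}

\section{The Model and Main Results}\label{sec:model}

\subsection{The Setup}

\begin{assumption}[Sampling]\label{as:sampling}
The errors are i.i.d.\ with distribution function $F$ and density $f$, and are independent of $\xi$. The smallest interval containing their support is a bounded interval $[\ell,\tau]$, of length $\theta=\tau-\ell$. The data are $N$ independent copies of $(W,Y)=(X_{(r)},X_{(s)})$, with $1\le r<s\le n$ known.
\end{assumption}

Put $(U,V)=(\eps_{(r)},\eps_{(s)})$, let $D=Y-W=V-U$ be the spacing, and let
\[
q=n-s+1,\qquad k=s-r-1,\qquad G=1-F.
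\]
Changing the sign of every measurement interchanges $r$ and $q$. We therefore take $q\le r$, so that $m=q$. We fix location by the normalization $\E V=0$. The density of $(U,V)$ is $\gamma(u,v)\one\{u<v\}$, where, for a combinatorial constant $c_0$ and all $(u,v)\in\R^2$,
\begin{equation}\label{eq:gamma}
\gamma(u,v)=c_0F(u)^{r-1}f(u)\{F(v)-F(u)\}^kf(v)G(v)^{q-1}=\sum_{j=0}^kA_j'(u)\,b_j(v),
\end{equation}
\[
A_j(u)=c_0(-1)^j\binom kj\int_0^{F(u)}t^{r-1}(1-t)^{k-j}\,dt,\qquad b_j=G^{q+j-1}f .
\]

Let $C^\beta$ denote the usual H\"older space, whose members have $\lceil\beta\rceil-1$ bounded derivatives, the last being H\"older of order $\beta-\lceil\beta\rceil+1$. Fix $\beta>0$ and $M>1$.

\begin{assumption}[Regularity]\label{as:regular}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $f\ge1/M$ on $[\ell,\tau]$ and $\|f\|_{C^\beta[\ell,\tau]}\le M$.
\item $\E e^{|\xi|/M}\le M$.
\end{enumerate}
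\end{assumption}

Conditions like (a) are customary in the auction literature \citep{gpv}. Neither endpoint is assumed known. Let $\cP$ be the set of normalized pairs $P=(F_\xi,F)$ satisfying Assumption~\ref{as:regular}. On $\cP$ we have $1/M\le\theta\le M$ and $[\ell,\tau]\subset[-M,M]$. Let $\cP^*\subset\cP$ be the subset on which $\xi$ has a density $f_\xi$ supported in $[-M,M]$ with $\|f_\xi\|_{C^\beta(\R)}\le M$. A tilde marks the objects of a second pair $\tilde P$. The next assumption is needed only for the nonparametric upper bounds.

\begin{assumption}[Smoothness]\label{as:smooth}
$\beta>q+k$, that is, $\beta>\min\{s-1,n-r\}$.
\end{assumption}

\subsection{Identification on an Event of Positive Probability}

The kernel $\gamma$ has rank at most $k+1$, but the indicator $\one\{u<v\}$ destroys this property. \citet{luoxiao} remove the indicator by placing the two measurements on opposite sides of a cutoff. That event depends on $\xi$. We use an event that depends only on spacings, and so preserves the independence of $\xi$ and the errors.

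\begin{lemma}\label{le:det}
Under Assumption~\ref{as:sampling}, take $p=k+2$ independent copies of $(U,V)$. Let $g$ be bounded and vanish on $(-\infty,(p-1)\theta]$. Let $\Phi$ be bounded on $[\ell,\tau]^{2p}$ and change sign when any two of its first $p$ arguments are exchanged. Then
\[
\E\bigl[g(D_1+\dots+D_p)\,\Phi(U_1,\dots,U_p,V_1,\dots,V_p)\bigr]=0 .
\]
\end{lemma}

For consecutive ranks, the lemma says that two auctions with $D+D'>\theta$ can exchange their lower errors without changing the joint law.\footnote{Restoring symmetry by restricting attention to comparable pairs is an old device in truncated regression; see \citet{bcy} and \citet{honore}. Here the truncated variables are latent, and comparability is inferred from the spacings.} This is enough for a Kotlarski formula.

\begin{theorem}\label{th:formula}
Let Assumption~\ref{as:sampling} hold with $s=r+1$ and $\E\xi^2<\infty$. Fix $c\in[\theta,2\theta)$, let primes denote an independent copy, and put $\cA=\{D+D'>c\}$. Then $\mathbb P(\cA)>0$,
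\begin{equation}\label{eq:var}
\Var(\xi)=\tfrac12\,\E[(W-W')(Y-Y')\mid\cA],
\end{equation}
and, on the largest interval around zero where the denominator does not vanish,
\begin{equation}\label{eq:kot}
\E e^{it\xi}=\exp\left(it\,\E Y+i\int_0^t\frac{\E[(W-W')e^{ixY}\mid\cA]}{\E[e^{ixY}\mid\cA]}\,dx\right).
\end{equation}
If $\E\xi^4<\infty$, the estimator
\[
\hat\sigma^2=\frac{\sum_{i<j}(W_i-W_j)(Y_i-Y_j)\one\{D_i+D_j>c\}}{2\sum_{i<j}\one\{D_i+D_j>c\}}
\]
is such that $\sqrt N(\hat\sigma^2-\Var\xi)$ is asymptotically normal with mean zero and variance $4\Var(\E[Z\mid W,Y])/\mathbb P(\cA)^2$, where $Z=\{\frac12(W-W')(Y-Y')-\Var\xi\}\one_\cA$.
\end{theorem}

\begin{remark}
The proof uses only the product form of $\gamma$. It therefore applies when $n$ is random, unobserved and independent of $\xi$ and the errors, provided the two consecutive ranks are counted from the top. The length $\theta$ is needed only within a factor of two, and the largest spacing in a pilot sample estimates it consistently. The event $\cA$ can be rare: for uniform errors and $c=\theta$, its probability is $1/\binom{2n}{n}$. Thus $n$ affects the constants, although it does not affect the rate.
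\end{remark}

For nonconsecutive ranks, Lemma~\ref{le:det} gives polynomial equations in the cumulants of $\xi$. We show that these equations have a Jacobian of full rank, which leads to a Lipschitz bound. Define the observable functions
\[
H_j(d)=\E[Y^j\one\{D>d\}],\qquad d\ge0,\quad j=0,1,\dots
\]

\begin{theorem}\label{th:moments}
Under Assumptions~\ref{as:sampling} and~\ref{as:regular}, for every $J\ge4k+2$ there is a constant $C$ such that, for all $P,\tilde P\in\cP$,
\[
\max_{j\le J}|\E\xi^j-\E\tilde\xi^j|\le C\max_{j\le J}\|H_j-\tilde H_j\|_\infty .
\]
\end{theorem}

The sample analogue of $H_j$ converges uniformly at rate $N^{-1/2}$. Hence a minimum distance fit of $H_0,\dots,H_J$ estimates the moments of $\xi$ at that rate, for any ranks and any $\beta>0$.

\subsection{Stability of the Error Distribution}

Let $T_j(d)=\E[V^j\one\{D>d\}]$. By independence,
\begin{equation}\label{eq:tri}
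H_j=\sum_{i=0}^j\binom ji\,\E\xi^{j-i}\,T_i ,
\end{equation}
so the moments of $\xi$ convert the $H_j$ into the $T_j$. This conversion does not divide by the characteristic function of $\xi$ at high frequencies, which is why a Gaussian $\xi$ causes no difficulty. The next two results show that the map from $F$ to the $T_j$ gains $m=q$ derivatives and that its inverse loses no more.

\begin{lemma}\label{le:smooth}
Under Assumptions~\ref{as:sampling}--\ref{as:smooth}, for each $j$ the functions $T_j$ and $H_j$ are bounded in $C^{\beta+q+1}[0,\theta]$, uniformly over $\cP$.
\end{lemma}

For two error distributions, let $\|\cdot\|_{(q)}$ be the largest sup norm on $[0,\theta\wedge\tilde\theta]$ of the derivatives of orders $0,\dots,q$. Define the weights
\[
w_-(u)=|u-\ell|+|u-\tilde\ell|,\qquad w_+(u)=|u-\tau|+|u-\tilde\tau|,\qquad w=w_-^{s}\,w_+^{n-r}.
\]

\begin{theorem}\label{th:stability}
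Under Assumptions~\ref{as:sampling}--\ref{as:smooth}, there are finite $J$ and $C$ such that, for all $P,\tilde P\in\cP$,
\[
\sup_u\,w(u)\,|F(u)-\tilde F(u)|\le C\max_{j\le J}\|T_j-\tilde T_j\|_{(q)} .
\]
\end{theorem}

The intuition is that the density of $(U,V)$ vanishes like $(\tau-v)^{q-1}$ at the upper endpoint. Differentiating $T_j$ in $d$ exactly $q$ times therefore produces a boundary term that reveals $F(\tau-d)$. The spacing distribution $T_0$ alone need not identify $F$ \citep{rossberg}. Polynomial weights in $V$ suppress the lower endpoint and isolate the boundary term. The proof absorbs all other terms by a compactness and uniqueness argument, a method familiar from inverse problems \citep[see][]{stefanov}.

\section{Nonparametric Estimation}\label{sec:estimation}

\subsection{A Minimum Distance Estimator}

For $N\ge3$ put
\[
h=h_N=(\log N/N)^{1/(2\beta+2m+1)} .
\]
Let $\mathcal I$ be the set of cells $(ih,(i+1)h]$, $i\in\mathbb Z$, that meet $[-2M,2M]$. Write $\mathbb D_P[\,\cdot\,]$ for the absolute difference between a sample mean and its expectation under $P$. Define
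\begin{align*}
S_N(P)={}&\sum_{j=0}^\infty\frac1{(2j)!}\left\{\sqrt N\,\sup_{d\ge0}\mathbb D_P[Y^j\one\{D>d\}]
+\max_{I\in\mathcal I}\frac{\mathbb D_P[Y^j\one\{D\in I\}]}{h^{\beta+m+1}}\right\}\\
&+\max_{I\in\mathcal I}\frac{\mathbb D_P[\one\{Y\in I\}]}{h^{\beta+m+1}} .
\end{align*}
The estimator $\hat P$ minimizes $S_N$ over $\cP$.\footnote{The sets $\cP$ and $\cP^*$ are compact under weak convergence and $S_N$ is continuous on them, so a measurable minimizer exists.} Let $c_{N,\alpha}(P)$ be the $1-\alpha$ quantile of $S_N(P)$ under $P$, which can be simulated. The confidence set is $\mathcal C_N=\{P\in\cP:S_N(P)\le c_{N,\alpha}(P)\}$.

Fix $\eta\in(0,1/5]$ and let $Q_\eta=\{x:\eta\le F(x)\le1-\eta\}$. The losses from reporting $\tilde P$ when $P$ is true are
\[
L_j=|\E\tilde\xi^j-\E\xi^j|,\quad L_F=\sup_{Q_\eta}|\tilde F-F|,\quad L_f=\sup_{Q_\eta}|\tilde f-f|,\quad L_\xi=\|\tilde f_\xi-f_\xi\|_\infty .
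\]

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:sampling}--\ref{as:smooth} hold, and fix $j\ge1$ and $\alpha\in(0,1)$. There is a constant $C$ such that the following hold for all $N\ge3$ and $P\in\cP$.
\begin{enumerate}[label=(\alph*)]
\item The estimator satisfies $\E L_j\le CN^{-1/2}$, $\E L_F\le Ch_N^{\beta+1}$ and $\E L_f\le Ch_N^\beta$.
\item If $\cP$ is replaced by $\cP^*$ throughout, then also $\E L_\xi\le Ch_N^\beta$.
\item In either case $\mathbb P(P\in\mathcal C_N)\ge1-\alpha$, and the losses between any two members of $\mathcal C_N$ obey the same bounds.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose the seller values the item at $\xi+v_0$ and sets the reserve price $\xi+x$. Moving the markup from $x_1$ to $x_2$ changes expected profit by $\int_{x_1}^{x_2}nF^{n-1}G\,dx-\int_{x_1}^{x_2}(x-v_0)\,dF^n$. After an integration by parts this is Lipschitz in $F$. For $x_1,x_2\in Q_\eta$ it is therefore estimated at rate $h_N^{\beta+1}$.
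\end{remark}

\subsection{Lower Bounds}

The minimax risk is the infimum, over all estimators, of the largest expected loss over the class.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:sampling} and~\ref{as:regular} hold with $\beta>m$ and $M$ sufficiently large. There is $c>0$ such that the following hold for all large $N$.
\begin{enumerate}[label=(\alph*)]
\item Over $\cP$, the minimax risks for $L_F$ and $L_f$ are at least $ch_N^{\beta+1}$ and $ch_N^\beta$, even if $\xi$ is known to be standard normal.
\item Over $\cP^*$, the minimax risk for $L_\xi$ is at least $ch_N^\beta$ if $r\ne q$ and at least $cN^{-\beta/(2\beta+2m+1)}$ if $r=q$, even if $F$ is a known uniform distribution.
\item If all of $X_{(r)},X_{(r+1)},\dots,X_{(s)}$ are observed, (b) remains true. So does (a), with $h_N$ replaced by $N^{-1/(2\beta+2m+1)}$ when $r=q$.
\end{enumerate}
\end{theorem}

Without a latent variable, $F$ is estimable on $Q_\eta$ at rate $N^{-1/2}$. Part (a) shows that this is no longer possible. The comparisons in Section~\ref{sec:examples} follow from part (c) with the ranks $(2,n-1)$ and $(1,n)$.

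\subsubsection*{Discussion of the Boundary Condition}

The identification theorem of \citet{cho} allows the density to vanish arbitrarily smoothly at its endpoints. Some restriction there is necessary for any polynomial rate.

\begin{lemma}\label{le:nopoly}
Replace the condition $f\ge1/M$ in Assumption~\ref{as:regular} by $[\ell,\tau]\subset[-M,M]$, with $M$ sufficiently large. For every $\epsilon>0$, the minimax risk for $L_f$ exceeds $N^{-\epsilon}$ for large $N$. This holds even if all $n$ measurements are observed and $\xi$ is known to be standard normal.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

When the errors have a sufficiently smooth density bounded away from zero on a bounded interval, and the latent variable has an exponential moment, two order statistics support root-$N$ estimation of the latent moments and polynomial rates for the error distribution. The degree of ill-posedness is the rank of the more extreme observation, counted from its own end of the sample. The constants in our stability theorems come from compactness arguments and are not explicit. Their dependence on $n$, the computation of the minimum distance estimator, and the rates for unbounded errors remain open.

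\begin{appendices}
\setcounter{equation}{0}
\renewcommand\theequation{A\arabic{equation}}

\section{Proofs}

Constants $C$ do not depend on $N$ or on the members of $\cP$ under comparison. By the Arzel\`a--Ascoli theorem, every sequence in $\cP$ has a subsequence converging to a member of $\cP$. Along it, the endpoints and all moments of $\xi$ converge, and the error densities, rescaled to $[0,1]$, converge uniformly with their derivatives of order less than $\beta$. We pass to subsequences without relabeling.

\subsection{Supplementary Results}

\begin{lemma}\label{le:interp}
Let $b>1$, $h\le1$ and $S\ge1$. Let $\Delta$ be bounded in $C^b(I)$, where $I$ is an interval with length bounded below. If $|\Delta((i+1)h)-\Delta(ih)|\le Sh^b$ whenever both points lie in $I$, then $\sup_I|\Delta^{(l)}|\le CSh^{b-l}$ for all integers $1\le l<b$.
\end{lemma}

\begin{proof}
We may assume that $h$ is small. Every $x\in I$ is then within $Ch$ of $\lceil b\rceil$ consecutive grid points in $I$. At these points the Taylor polynomial of $\Delta$ at $x$, of degree $\lceil b\rceil-1$, is within $Ch^b$ of $\Delta$, and hence within $CSh^b$ of a constant. Differentiate its Lagrange interpolation formula $l$ times at $x$.
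\end{proof}

\begin{lemma}\label{le:tight}
Under Assumptions~\ref{as:sampling}--\ref{as:smooth}, $\sup_{N\ge3}\sup_{P\in\cP}\E_PS_N(P)<\infty$.
\end{lemma}

\begin{proof}
Let $a_j=\{\E(|\xi|+M)^{8j}\}^{1/8}\le\{C(j+1)\}^j$. To bound the first term in the braces of $S_N$, symmetrize, order the observations by $D$, and apply Doob's inequality. Its expectation is at most $4a_j$.

For the second term we use Lemma~8 of \citet{cck}: for independent random vectors $Z_1,\dots,Z_N$ in $\R^L$, $L\ge2$,
\[
\E\max_l\Bigl|\sum_i(Z_{il}-\E Z_{il})\Bigr|\le C\Bigl(\log L\,\max_l\sum_i\E Z_{il}^2\Bigr)^{1/2}+C\bigl(\E\max_{i,l}Z_{il}^2\bigr)^{1/2}\log L .
\]
The spacing has a bounded density and is independent of $\xi$, so $\E[Y^{2j}\one\{D\in I\}]\le Cha_j^2$. The bound is thus $Ca_j(\sqrt{Nh\log N}+N^{1/8}\log N)$. Since $h\ge N^{-1/5}$ and $Nh^{\beta+m+1}=\sqrt{Nh\log N}$, the second term has expectation at most $Ca_j$. The last term of $S_N$ is treated in the same way, because $Y$ has a bounded density. Finally, $\sum_ja_j/(2j)!<\infty$.
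\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Lemma~\ref{le:det}]
Let all $u_a,v_a$ lie in $[\ell,\tau]$ with $\sum_av_a-\sum_au_a>(p-1)\theta$. Removing any one $v_b$ and any one $u_a$ leaves $p-1$ differences, each at most $\theta$. Hence $v_b>u_a$ for all $a,b$. The ranking indicators can therefore be dropped, and the expectation equals $\int g\,\Phi\prod_a\gamma(u_a,v_a)$ over $[\ell,\tau]^{2p}$. The factor $g$ is invariant under permutations of the $u_a$. Averaging over these permutations gives
\[
\frac1{p!}\int g\,\Phi\,\det[\gamma(u_a,v_b)]_{a,b=1}^p .
\]
By \eqref{eq:gamma}, the matrix has rank at most $p-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
With positive probability, $r$ errors are near $\ell$ and the others are near $\tau$. So $\mathbb P(\cA)>0$. Given $\cA$, the variables $\xi,\xi'$ remain i.i.d.\ with their original law and independent of the errors. Lemma~\ref{le:det} gives $\E[(U-U')(V-V')\mid\cA]=0$, which proves \eqref{eq:var}. It also gives $\E[(U-U')e^{ixV}\mid\cA]=0$. With $\psi(x)=\E e^{ix\xi}$, it follows that
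\[
\E[(W-W')e^{ixY}\mid\cA]=\{-i\psi'(x)-\psi(x)\E\xi\}\,\E[e^{ixV}\mid\cA],
\]
while $\E[e^{ixY}\mid\cA]=\psi(x)\E[e^{ixV}\mid\cA]$. Divide, use $\E\xi=\E Y$, and integrate to obtain \eqref{eq:kot}. Finally, $\hat\sigma^2-\Var\xi$ is the U-statistic with the centered, square-integrable kernel $Z$, divided by a U-statistic that converges to $\mathbb P(\cA)$. The central limit theorem for U-statistics gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moments}]
Let $\kappa(P)\in\R^J$ collect the first $J$ cumulants of $\xi$. Moments and cumulants are polynomials in each other and are bounded on $\cP$, so it suffices to bound cumulants. If the bound fails, there are sequences $P_\nu\to P$ and $\tilde P_\nu\to\tilde P$ with
\[
\Delta_\nu:=\max_{j\le J}\|H_{j,\nu}-\tilde H_{j,\nu}\|_\infty=o(|\kappa_\nu-\tilde\kappa_\nu|),\qquad
\frac{\kappa_\nu-\tilde\kappa_\nu}{|\kappa_\nu-\tilde\kappa_\nu|}\to\lambda\ne0 .
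\]
The first cumulant is $H_1(0)$, so $\lambda_1=0$. The limits satisfy $H_j=\tilde H_j$ for $j\le J$, and in particular $\theta=\tilde\theta$. As in \citet{luo26}, $H_j(d)/H_0(d)\to\E(\xi+\tau)^j$ when $d\uparrow\theta$. Cumulants beyond the first are translation invariant, so $\kappa(P)=\kappa(\tilde P)$.

\textbf{Step 1: estimating equations.} For $z\in\R^J$ let $\Lambda_z=\sum_jz_j(\partial_u+\partial_v)^j/j!$. For a polynomial $\pi(u,v)$ of degree at most $J$,
\[
\E_P[\pi(W,Y)\mid U,V]=(e^{\Lambda_{\kappa(P)}}\pi)(U,V).
\]
Let $p=k+2$. Fix polynomials $\phi_a(u)$ and $\psi_b(v)$, $1\le a,b\le p$, with $\deg\phi_a+\deg\psi_b\le J$. Fix $g$ of bounded variation on $[0,pM]$ that vanishes up to $(p-\frac12)\theta$. For $P'\in\cP$ define
\[
\Gamma(z,P')=\E_{P'}\Bigl[g\Bigl(\sum_bD_b\Bigr)\det\bigl[(e^{-\Lambda_z}\phi_a\psi_b)(W_b,Y_b)\bigr]_{a,b=1}^p\Bigr].
\]
Column $b$ involves only the $b$th copy. When $z=\kappa(P')$, conditioning on the errors turns the determinant into $\det[\phi_a(U_b)]\prod_b\psi_b(V_b)$. Lemma~\ref{le:det} thus gives $\Gamma(\kappa_\nu,P_\nu)=\Gamma(\tilde\kappa_\nu,\tilde P_\nu)=0$ for large $\nu$.

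Since $W=Y-D$, the function $\Gamma$ is a polynomial in $z$ whose coefficients are linear combinations of integrals $\int g(\sum_bd_b)\prod_bd_b^{\,i_b}\,dH_{j_b}(d_b)$ with $j_b\le J$. These are Lipschitz in the $H_j$ under the sup norm, as one sees by changing one factor at a time and integrating by parts. Hence $\Gamma(\tilde\kappa_\nu,P_\nu)-\Gamma(\kappa_\nu,P_\nu)=O(\Delta_\nu)$. Dividing by $|\kappa_\nu-\tilde\kappa_\nu|$ and taking the limit,
\begin{equation}\label{eq:jac}
\frac d{dt}\Big|_{t=0}\E_P\Bigl[g\Bigl(\sum_bD_b\Bigr)\det\bigl[((1+t\Lambda_\lambda)\phi_a\psi_b)(U_b,V_b)\bigr]\Bigr]=0 .
\end{equation}
We now choose $g$, $\phi_a$ and $\psi_b$ so that \eqref{eq:jac} fails.

\textbf{Step 2: rescaling.} For small $\epsilon>0$ use the variables $x=(u-\ell)/\epsilon$ and $y=(\tau-v)/\epsilon$, and polynomials with bounded coefficients in these variables. Take $g(z)=e^{(z-p\theta)/\epsilon}\one\{z>(p-\frac12)\theta\}$ on $[0,pM]$. On its support the ranking indicators equal one. After dropping them, we may also drop the indicator in $g$, at a cost of $O(\epsilon^{-C}e^{-\theta/(2\epsilon)})$. With $\langle\pi\rangle=\iint\pi\,\gamma\,e^{-x-y}\,du\,dv$, \eqref{eq:jac} gives
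\begin{equation}\label{eq:jac2}
\frac d{dt}\Big|_{t=0}\det\bigl[\langle(1+t\Lambda_\lambda)\phi_a\psi_b\rangle\bigr]=O(\epsilon^{-C}e^{-\theta/(2\epsilon)}).
\end{equation}
Expand $c_0\{1-F(u)-G(v)\}^k=\sum_{i,l=0}^kc_{il}F(u)^iG(v)^l$. The matrix $(c_{il})$ is invertible, because its entries vanish for $i+l>k$ and are nonzero for $i+l=k$. We have
\[
\langle\phi\psi\rangle=\sum_{i,l}c_{il}\,\epsilon^{r+q+i+l}\,\mathsf A_i(\phi)\,\mathsf B_l(\psi),
\]
where, by dominated convergence as $\epsilon\to0$,
\[
\mathsf A_i(\phi):=\epsilon^{-r-i}\int\phi\,e^{-x}F^{r-1+i}f\,du\ \longrightarrow\ f(\ell)^{r+i}\int_0^\infty\phi(x)\,x^{r-1+i}e^{-x}\,dx .
\]
The functional $\mathsf B_l$ is defined likewise with $G,q,\tau,y$. The limits of the matrices $[\mathsf A_i(x^a)]_{i,a=0}^k$ and $[\mathsf B_l(y^b)]_{l,b=0}^k$ are Gram matrices with rescaled rows, so they are invertible.

Take $\phi_a=x^{a-1}$ and $\psi_b=y^{b-1}$ for $a,b\le p-1$. The minor $\det[\langle\phi_a\psi_b\rangle]_{a,b\le p-1}$ is then asymptotic to a nonzero multiple of a power of $\epsilon$. For $\phi_p$ and $\psi_p$ start from the Laguerre polynomials $L_{a_0}^{(r-1)}(x)$ and $L_{b_0}^{(q-1)}(y)$, with degrees $a_0,b_0\ge k+1$ to be chosen. The limiting functionals annihilate them by orthogonality. Adding polynomials of degree at most $k$ with coefficients $o(1)$, we can arrange $\mathsf A_i(\phi_p)=\mathsf B_i(\psi_p)=0$ for all $i\le k$. The last row and column of $[\langle\phi_a\psi_b\rangle]$ now vanish. The left side of \eqref{eq:jac2} is therefore the minor times $\langle\Lambda_\lambda\phi_p\psi_p\rangle$.

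\textbf{Step 3: a nonzero derivative.} Let $j\ge2$ be the largest index with $\lambda_j\ne0$. The generating function $\sum_aL_a^{(r-1)}(x)z^a=(1-z)^{-r}e^{-xz/(1-z)}$ shows that the mean of the $l$th derivative of $L_a^{(r-1)}$ under the Gamma$(r)$ law is the coefficient of $z^a$ in $\{-z/(1-z)\}^l$. For $a\ge1$ this is $0$ if $l=0$ and $(-1)^l\binom{a-1}{l-1}$ otherwise. Since $\partial_u+\partial_v=(\partial_x-\partial_y)/\epsilon$, for some $c\ne0$,
\[
\langle\Lambda_\lambda\phi_p\psi_p\rangle=\epsilon^{r+q-j}\{c\,\Xi+o(1)\},\qquad
\Xi=\sum_{l=1}^{j-1}(-1)^l\binom jl\binom{a_0-1}{l-1}\binom{b_0-1}{j-l-1}.
\]
Take $b_0=k+1$. If $j\ge2k+2$, take $a_0=j-b_0$. Only the term $l=a_0$ survives, so $\Xi\ne0$. If $j\le2k+1$, then $\Xi$ is a polynomial in $a_0$ of exact degree $j-2$, so it is nonzero for some $a_0\in\{k+1,\dots,k+j-1\}$. In both cases $a_0+b_0\le J$. The left side of \eqref{eq:jac2} is then asymptotic to a nonzero multiple of a power of $\epsilon$, a contradiction.
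\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
By \eqref{eq:gamma}, $-T_j'(\theta-z)$ is a finite sum of convolutions $(a*b)(z)=\int_0^za(x)b(z-x)\,dx$, with $a(x)=A_i'(\ell+x)$ and $b(y)=(\tau-y)^jb_i(\tau-y)$. Both factors are bounded in $C^\beta[0,\theta]$. Because $r\ge q$, their derivatives of order less than $q-1$ vanish at zero. Hence
\[
(a*b)^{(q)}=b^{(q-1)}(0)\,a+a*b^{(q)},\qquad (a*b^{(q)})^{(q)}=a^{(q-1)}(0)\,b^{(q)}+a^{(q)}*b^{(q)} .
\]
The last convolution equals $z\int_0^1a^{(q)}(tz)b^{(q)}(z-tz)\,dt$, which is bounded in $C^{\beta-q}$. So $a*b^{(q)}$ is bounded in $C^\beta$ and $a*b$ in $C^{\beta+q}$. The claim for $H_j$ follows from \eqref{eq:tri}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
By symmetry assume $\tau\le\tilde\tau$. Put $K=q+k=n-r$, and note that $s=r+k+1$. The difference $\delta=F-\tilde F$ vanishes outside $I=[\ell\wedge\tilde\ell,\tilde\tau]$. Let $B_j=G^{q+j}/(q+j)$, so that $b_j=-B_j'$. Define, for $0\le i,j\le k$,
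\[
\mu_{ij}=\int(v-\ell)^s(v-\tau)^i(B_j-\tilde B_j)(v)\,dv,\qquad \cN=\|w\delta\|_\infty+\sum_{i,j}|\mu_{ij}| .
\]
We prove the stronger bound with $\cN$ on the left. If it fails for all $J$ and $C$, there is a sequence of pairs, whose index we suppress, with $\cN>0$ and
\begin{equation}\label{eq:contra}
\|T_j-\tilde T_j\|_{(q)}=o(\cN)\quad\text{for every fixed } j .
\end{equation}
Since $\cN$ is bounded and $T_j(0)=\E V^j$, the two limiting laws of $V$ agree. Thus $F$ and $\tilde F$ have a common limit $F_0$, with support $[\ell_0,\tau_0]$ of length $\theta_0$. In particular $\|\delta\|_\infty\to0$, and $\delta'\to0$ uniformly on the intersection of the two supports. The functions $\zeta=w\delta/\cN$ are bounded by one. We may assume that $\zeta\to\zeta_0$ weak-$*$ in $L^\infty$ and that $\mu_{ij}/\cN\to\bar\mu_{ij}$.

Call a sequence of kernels $\cK$ on $[-M,M]$ \emph{compact} if it is relatively compact in $L^1$. This holds if it is uniformly integrable and each subsequence has a further subsequence converging almost everywhere. If $\zeta_0=0$, then $\int\cK\zeta\to0$ for every compact sequence.

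\textbf{Step 1: a decomposition.} Let $\chi(u)=(u-\tilde\ell)^{k+2}$. For a smooth function $\pi$ let $\psi(v)=(v-\ell)^{s+1}\pi(v)$, and let $R_\pi(d)$ be the difference between the expectations of $\chi(V-d)\psi(V)\one\{D>d\}$ under $F$ and $\tilde F$. If $\pi$ is a fixed polynomial, \eqref{eq:contra} gives $\|R_\pi\|_{(q)}=o(\cN)$. By \eqref{eq:gamma}, the expectation under $F$ is $\sum_j\int(\chi A_j)(v-d)\psi(v)b_j(v)\,dv$. An integration by parts therefore gives $R_\pi=R^1+R^2$, where
\begin{align*}
R^1(d)&=\sum_j\int\chi(u)\,(A_j-\tilde A_j)(u)\,(\psi b_j)(u+d)\,du,\\
R^2(d)&=\sum_j\int_I(v-\ell)^s\,\Omega_j(v,d)\,(B_j-\tilde B_j)(v)\,dv,\\
\Omega_j(v,d)&=\{s+1+(v-\ell)\partial_v\}\bigl[\pi(v)\,(\chi\tilde A_j)(v-d)\bigr].
\end{align*}
Both $A_j-\tilde A_j$ and $B_j-\tilde B_j$ equal $\delta$ times a polynomial in $(F,\tilde F)$, and
\[
|\chi(A_j-\tilde A_j)|\le Cw_-^s|\delta|,\qquad|B_j-\tilde B_j|\le Cw_+^{q-1}|\delta| .
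\]
For fixed $d>0$ we have $w_+\ge d$ on the domain of $R^1(d)$. So $R^1(d)=\cN\int\cK\zeta$, where $\cK$ is compact and bounded by $C_d\|\pi\|_\infty$.

Fix $\sigma\in(k,k+1)$ with $q+\sigma<\beta$. The function $\chi\tilde A_j$ vanishes to the left of $\tilde\ell$ and is $O((u-\tilde\ell)^{r+k+2})$ to its right. As $r\ge q$, it is bounded in $C^{q+1+\sigma}[-2M,\tilde\tau]$. Hence $\partial_d^{\,l}\Omega_j(\cdot,d)$ is bounded in $C^\sigma(I)$ by $C\|\pi\|_{C^{k+2}}$, for $l\le q$ and $0\le d\le M$. For any sequence $\Omega$ bounded in $C^\sigma(I)$, Taylor expansion at $\tau$ gives
\begin{equation}\label{eq:taylor}
\int_I(v-\ell)^s\,\Omega\,(B_j-\tilde B_j)\,dv=\sum_{i=0}^k\frac{\Omega^{(i)}(\tau)}{i!}\mu_{ij}+\cN\int\cK\zeta ,
\end{equation}
where $|\cK(v)|\le C\|\Omega\|_{C^\sigma}|v-\tau|^{\sigma-k-1}$. The exponent exceeds $-1$, so $\cK$ is compact by the Arzel\`a--Ascoli theorem.

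\textbf{Step 2: $\zeta_0=0$.} Fix $d\in(0,\theta_0)$. Step~1 gives $|R_\pi(d)|\le C_d\,\cN\|\pi\|_{C^{k+2}}$. By polynomial approximation, $R_\pi(d)=o(\cN)$ for every fixed smooth $\pi$. Take $\pi$ with compact support in $(\ell_0+d,\tau_0)$, divide by $\cN$, and pass to the limit. Let $z$ be the weak-$*$ limit of $\delta/\cN$ on compact subsets of $(\ell_0,\tau_0)$. With all functions evaluated at $F_0$ for the rest of this step, we obtain
\begin{equation}\label{eq:lin}
\sum_j\Bigl\{\Bigl(\frac{A_j'z}{f}\Bigr)(v-d)\,b_j(v)+A_j(v-d)\,(G^{q+j-1}z)'(v)\Bigr\}=0
\end{equation}
as distributions on $(\ell_0+d,\tau_0)$. Letting $d\downarrow0$ gives $(z\sum_jA_jG^{q+j-1})'=0$. The sum is the density of $V$ divided by $f$, a constant multiple of $F^{s-1}G^{q-1}$. So $z=c_1F^{1-s}G^{1-q}$, and \eqref{eq:lin} holds pointwise. Now fix $v$ and let $u=v-d\downarrow\ell_0$. The second part of the sum tends to zero. The first is
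\[
c_0c_1F(u)^{r-s}G(u)^{1-q}\{F(v)-F(u)\}^kb_0(v),
\]
which diverges unless $c_1=0$. Thus $\zeta_0=0$.

\textbf{Step 3: all $\bar\mu_{ij}$ vanish.} Otherwise let $i$ be the largest index with some $\bar\mu_{ij}\ne0$, and take $\pi(v)=(v-\tau_0)^{i+1}$. For fixed $d\in(0,\theta_0)$, Step~2 gives $R^1(d)=o(\cN)$, and so $R^2(d)=o(\cN)$. The $v$-derivatives of $\Omega_j$ at $\tau$ of order below $i$ tend to zero. The derivative of order $i$ tends to $(i+1)!\,\theta_0(\chi A_j)(\tau_0-d)$, evaluated at $F_0$. By \eqref{eq:taylor}, $\sum_j\bar\mu_{ij}A_j=0$ on $(\ell_0,\tau_0)$. But the $A_j$ are polynomials in $F_0$ of distinct degrees, a contradiction. Consequently $\|w\delta\|_\infty/\cN\to1$.

\textbf{Step 4: the location of the maximum.} Let $u^*$ maximize $w|\delta|$, and let $e=\tilde\tau-\tau$. We claim that $e=o(w_+(u^*))$. Otherwise, along a subsequence, $e>0$ and $w_+(u^*)\le Le$ for a constant $L$. On $[\tau,\tilde\tau]$ we have $0\le\delta\le\delta(\tau)$, and $\delta(\tau)\ge e/M$. On $[\tau-Le,\tau]$ we have $\delta=\delta(\tau)(1+o(1))$, because $\delta'\to0$. At $\tau-Le$ the weight $w_+$ is at least $2w_+(u^*)$, while $w_-$ is asymptotically the same as at $u^*$. So $w|\delta|$ is larger there than at $u^*$, which proves the claim. The same argument gives $|\ell-\tilde\ell|=o(w_-(u^*))$.

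Thus $u^*$ is interior to both supports, and $d^*=\tau-u^*$ lies in $(0,\theta\wedge\tilde\theta)$. With $F_t=F-t\delta$, uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:loc}
F_t(u^*)\asymp u^*-\tilde\ell\asymp w_-(u^*),\qquad 1-F_t(u^*)\asymp d^*\asymp w_+(u^*),\qquad\delta(u^*)=o(d^*).
\end{equation}
The last relation follows from $\delta(\tau)\le Me$ and $\delta'\to0$.

\textbf{Step 5: the boundary term.} Take $\pi=1$ and consider the operator
\[
\cL R=d^K\partial_d^{\,q}(d^{-k}R),
\]
a linear combination with constant coefficients of $d^l\partial_d^{\,l}R$, $0\le l\le q$. We have $\cL R_1(d^*)=o(\cN)$ by \eqref{eq:contra}, and $\cL R^2(d^*)=o(\cN)$ by \eqref{eq:taylor} and Steps 2 and 3. Hence
\begin{equation}\label{eq:small}
\cL R^1(d^*)=o(\cN).
\end{equation}
Summing over $j$ by the binomial theorem, $R^1(d)=\int_{-\infty}^{\tau-d}\Theta(u,d)\,\delta(u)\,du$, where
\[
\Theta(u,d)=c_0\,\chi(u)\,(\psi b_0)(u+d)\int_0^1F_t(u)^{r-1}\{F(u+d)-F(u)+t\delta(u)\}^k\,dt .
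\]
The factor $\psi$ vanishes to order $s+1>q$ at $\ell$, so $\Theta$ has $q$ continuous derivatives in $d$ for $u+d\le\tau$. At $\tau$, the derivatives of $\psi b_0$ of order below $q-1$ vanish, and the derivative of order $q-1$ is bounded away from zero. Leibniz's rule thus produces exactly one boundary term:
\[
\cL R^1(d^*)=-(d^*)^{q}\,\partial_d^{\,q-1}\Theta(u^*,d^*)\,\delta(u^*)+\int_{-\infty}^{u^*}\cL\Theta(u,d^*)\,\delta(u)\,du .
\]
At $(u^*,d^*)$ the expression in braces in $\Theta$ equals $1-F_t(u^*)$. By \eqref{eq:loc}, the boundary term has absolute value of exact order $w(u^*)|\delta(u^*)|$, hence of exact order $\cN$. We contradict \eqref{eq:small} by showing that the integral is $o(\cN)$.

Write $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ omits the term $t\delta(u)$ from the braces. Let $x=\tau-u\ge d^*$. Where $x\ge\theta/2$ we have $w_+\asymp1$, so $|\cL\Theta_0|\le Cw$ and $|\cL\Theta_1|\le Cw|\delta|$. Where $x<\theta/2$ we have $w\asymp x^K$. There the quotient $\{F(u+d)-F(u)\}/d=\int_0^1f(u+td)\,dt$ has $q$ bounded derivatives in $d$, so $|\cL\Theta_0|\le C(d^*)^K\le Cw$. The kernel $\one\{u\in I,\,u<u^*\}\,\cL\Theta_0/w$ is therefore bounded. It converges almost everywhere along any subsequence on which $d^*$ converges. So it is compact, and $\Theta_0$ contributes $o(\cN)$. The contribution of $\Theta_1$ from $x\ge\theta/2$ is $O(\cN\|\delta\|_\infty)=o(\cN)$.

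It remains to treat $\Theta_1$ on $d^*\le x<\theta/2$. It is a sum over $1\le i\le k$ of bounded functions of $u$ times
\[
\delta(u)^i\,\{F(u+d)-F(u)\}^{k-i}\,G(u+d)^{q-1}\,(\psi f)(u+d).
\]
The $K-1-i$ middle factors are each $O(x)$. Each derivative in $\cL$ removes at most one of them and comes with a factor $d^*\le x$. Since $|\delta|\le Cx$, we get $|\cL\Theta_1|\le C|\delta|x^{K-2}$. Now use $|\delta|\le C\cN x^{-K}$ and $\cN\le C(d^*)^K|\delta(u^*)|$. The contribution is at most
\[
C\cN^2\int_{d^*}^\infty x^{-K-2}\,dx\le C\cN\,\frac{|\delta(u^*)|}{d^*}=o(\cN).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For any $P,\tilde P$ put $S=1+S_N(P)+S_N(\tilde P)$. We show that each loss is at most $CS$ times its rate. Parts (a) and (b) then follow from $S_N(\hat P)\le S_N(P)$ and Lemma~\ref{le:tight}. In part (c), coverage holds by construction, and $c_{N,\alpha}(P)\le C/\alpha$ by Markov's inequality.

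\textbf{Step 1: moments and the error distribution.} By the triangle inequality, $\|H_j-\tilde H_j\|_\infty\le(2j)!\,SN^{-1/2}$. Theorem~\ref{th:moments} gives $L_j\le CSN^{-1/2}$. The increments of $H_j-\tilde H_j$ over the grid cells are at most $(2j)!\,Sh^{\beta+q+1}$. Lemmas~\ref{le:smooth} and~\ref{le:interp}, together with $N^{-1/2}\le h^{\beta+1}$, give $\|H_j-\tilde H_j\|_{(q)}\le CSh^{\beta+1}$. Solving the triangular system \eqref{eq:tri} and applying Theorem~\ref{th:stability},
\begin{equation}\label{eq:rate}
\|T_j-\tilde T_j\|_{(q)}\le CSh^{\beta+1}\ \text{ for each fixed } j,\qquad\|w\delta\|_\infty\le CSh^{\beta+1},
\end{equation}
where $\delta=F-\tilde F$. The weight $w$ is bounded below on $Q_\eta$, so $L_F\le CSh^{\beta+1}$. If $L_F<\eta$, then $Q_\eta$ lies in both supports, and Lemma~\ref{le:interp} with $b=\beta+1$ gives $L_f\le CSh^\beta$. If $L_F\ge\eta$, then $Sh^\beta$ is bounded below and the same bound is trivial.

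\textbf{Step 2: the latent density.} The density $f_V$ of $V$ is a constant multiple of $F^{s-1}G^{q-1}f$, and $s-1\ge q$. Its $q$th distributional derivative is therefore an atom at $\tau$ of mass $a$, with $|a|\asymp1$, plus a bounded function $\rho$ supported on $[\ell,\tau]$. It follows that the distribution function of $Y$ is bounded in $C^{\beta+q+1}(\R)$ over $\cP^*$. Lemma~\ref{le:interp} gives $\|(f_Y-\tilde f_Y)^{(q)}\|_\infty\le CSh^\beta$. With $e=f_\xi-\tilde f_\xi$,
\begin{equation}\label{eq:volt}
(f_Y-\tilde f_Y)^{(q)}=a\,e(\cdot-\tau)+e*\rho+\tilde f_\xi^{(q)}*(f_V-\tilde f_V).
\end{equation}
To bound the last term, smooth $\tilde f_\xi$ at bandwidth $h$ with a smooth, compactly supported kernel of order at least $\beta$. The result $g$ satisfies $\|g-\tilde f_\xi\|_\infty\le Ch^\beta$ and $\|g^{(q+1)}\|_{C^\sigma}\le C/h$, with $\sigma\in(k,k+1)$ as in the previous proof. Since $f_V^{(q)}$ and $\tilde f_V^{(q)}$ are bounded measures, replacing $\tilde f_\xi$ by $g$ costs $O(h^\beta)$. What remains at a point $y$ is
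\[
\int g^{(q+1)}(y-v)\,(F_V-\tilde F_V)(v)\,dv .
\]
Subtract from $g^{(q+1)}(y-\cdot)$ the polynomial of degree at most $2k+1$ that matches it to order $k$ at both $\ell$ and $\tau$. This polynomial has coefficients $O(1/h)$. It contributes at most $Ch^{-1}\max_{j\le2k+2}|T_j(0)-\tilde T_j(0)|\le CSh^\beta$. The remainder is at most $Ch^{-1}|v-\ell|^\sigma|v-\tau|^\sigma$ on $[-M,M]$, while
\[
|F_V-\tilde F_V|\le Cw_-^{s-1}w_+^{q-1}|\delta|\le C\|w\delta\|_\infty\,|v-\ell|^{-1}|v-\tau|^{-k-1}.
\]
The product is integrable because $\sigma>k$, and by \eqref{eq:rate} it also contributes at most $CSh^\beta$. Now \eqref{eq:volt} gives $|e(x)|\le CSh^\beta+C\int_x^M|e|$ on $[-M,M]$. Gronwall's inequality yields $L_\xi\le CSh^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Translate the errors so that the baseline distribution $F_0$ is uniform on $[0,1]$. The normalization then fixes $\E V$ at its baseline value. In Steps 1--3 all ranks from $r$ to $s$ are observed. Let $u_i$ be the value of $\eps_{(i)}$, and put $v=u_s$, $d_i=v-u_i$, $d=d_r$ and $z=1-d$. The data are $Y$ and $(d_r,\dots,d_{s-1})$. Under $F_0$, the density of $(v,d_r,\dots,d_{s-1})$ is a constant multiple of
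\[
g_0(v)=(v-d)^{r-1}(1-v)^{q-1}\one\{d\le v\le1\},\qquad\int g_0\,dv\asymp z^{r+q-1}.
\]
Fix a nonzero $\Psi\in C_c^\infty(-1,1)$. For small $\epsilon,h>0$ and $x_0\in[1/3,2/3]$, let
\[
\Phi(x)=\epsilon h^{\beta+1}\Psi^{(n)}\bigl((x-x_0)/h\bigr),\qquad\varphi=\Phi' .
\]

\textbf{Step 1: an oscillatory integral.} Let $\pi_z$ be the sum of unit masses at $d$ and $1$ and the uniform law on $[d,1]$. Let $\omega$ have derivatives up to order $q$ bounded by $\bar\omega$. Because $r\ge q$, the $q$th distributional derivative of $\omega g_0$ is a measure dominated by $C\bar\omega z^{r-1}\pi_z$. For any $t$, it follows that
\begin{equation}\label{eq:osc}
\Bigl|\int\omega(v)g_0(v)\varphi(t\pm v)\,dv\Bigr|\le C\epsilon\,\bar\omega\,h^\beta(h\wedge z)^qz^{r-1}\pi_z(B),
\end{equation}
where $B$ is the closed interval of length $2h$ that carries the bump $v\mapsto\varphi(t\pm v)$. For $z\ge h$, integrate by parts $q$ times. For $z<h$, bound the integrand directly, noting that $B$ contains $d$ or $1$ if it meets $[d,1]$. The same bound holds with $\Phi$ in place of $\varphi$. The integral of $\pi_z(B)^2$ over the center of $B$ is $O(h)$. Put
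\[
\Sigma=\epsilon^2h^{2\beta+1}\int_0^1(h\wedge z)^{2q}z^{r-q-1}\,dz\asymp\epsilon^2h^{2\beta+2q+1}\times
\begin{cases}1,&r>q,\\ \log(1/h),&r=q.\end{cases}
\]

\textbf{Step 2: perturbing the latent density.} Take a smooth, compactly supported baseline density for $\xi$ that is a positive constant on $[-2,2]$, and add $\varphi$ to it. The density of the data changes by a multiple of $\int g_0(v)\varphi(y-v)\,dv$. Where this change is nonzero, the baseline density is of order $z^{r+q-1}$. By \eqref{eq:osc}, the $\chi^2$ divergence from the baseline is $O(\Sigma)$.

\textbf{Step 3: perturbing the errors.} Let $\xi$ have the standard normal density $\phi$, and let $F=F_0+\Phi$. The likelihood ratio of $(u_r,\dots,u_s)$ is
\[
\Bigl(1+\frac{\Phi(u_r)}{u_r}\Bigr)^{r-1}\Bigl(1-\frac{\Phi(u_s)}{1-u_s}\Bigr)^{q-1}\prod_{i=r}^s\{1+\varphi(u_i)\} .
\]
Let $\bar\omega(y)$ be the maximum of $|\phi^{(l)}(y-v)|$ over $l\le q$ and $v\in[-1,2]$, and let $\underline\omega(y)=\min_{v\in[0,1]}\phi(y-v)$. Then $\int\bar\omega^2/\underline\omega\,dy<\infty$, and the baseline density of the data is at least a constant times $\underline\omega(y)z^{r+q-1}$. We bound the contribution to $\chi^2$ of each term in the expanded likelihood ratio.

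The nonlinear terms are $O(\epsilon^2h^{2\beta})$ on an event of probability $O(h)$ and vanish elsewhere. By Jensen's inequality they contribute $O(\epsilon^4h^{4\beta+1})$, which is $O(\epsilon^2h^{2\beta+2q+1})$ because $\beta>q$. For a linear term with $r<i<s$, the bump is centered at $v=x_0+d_i$. Applying \eqref{eq:osc} and integrating first over $d_i$ gives $O(\Sigma)$. For $i=r$ or $i=s$, the bump is centered at $x_0+d$ or $x_0$, and the factor $1/u_r$ or $1/(1-u_s)$ is smooth on it. The bump misses $[d,1]$ unless $z\ge1/4$, and
\[
\pi_z(B)\le C\bigl(h+\one\{|z-x_0|\le h\}+\one\{|d-x_0|\le h\}\bigr).
\]
These terms contribute $O(\epsilon^2h^{2\beta+2q+1})$.

It remains to restore the normalization. The distribution function of $V$ is a polynomial of degree $n$ in $F$, and $\Phi$ is orthogonal to polynomials of degree less than $n$. So $\E V$ changes by some $t=O(\epsilon^2h^{2\beta+3})$. Recentering the errors changes the density of the data by at most $C|t|\bar\omega(y)z^{r+q-1}$, which contributes $O(t^2)$. Altogether, $\chi^2=O(\Sigma)$.

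\textbf{Step 4: removing the logarithm for two ranks.} In Step~3, a logarithm arises only from the terms with $r<i<s$ on the region $d>1/2$. If only $(W,Y)$ is observed, the middle errors are integrated out. Under $F_0$ they are ordered uniform draws from $[u_r,u_s]$, so the sum of these terms becomes $k\{\Phi(u_s)-\Phi(u_r)\}/d$. For $d>1/2$ this is bounded like the terms with $i=r,s$. For $d\le1/2$, integrating out can only reduce the contribution. Hence $\chi^2=O(\epsilon^2h^{2\beta+2q+1})$ for the two-rank data, including when $r=q$.

\textbf{Step 5: conclusion.} We use Theorem~2.5 of \citet{tsybakov}. Suppose a baseline and $L\ge2$ alternatives are pairwise $2\Delta$-separated, and the average Kullback--Leibler divergence of the alternatives from the baseline is at most $(\log L)/10$. Then the minimax risk is at least a universal positive constant times $\Delta$.

Choose $L\asymp1/h$ centers $x_0$ with disjoint bumps. For $M$ large, the resulting models belong to the relevant class. On $[1/4,3/4]$, which lies in $Q_\eta$ for all of them, the perturbed densities are separated by order $\epsilon h^\beta$ and the perturbed distribution functions by order $\epsilon h^{\beta+1}$. The recentering is negligible at these scales. The divergence between the laws of the samples is at most $N\chi^2$. Take $h=h_N$ when the bound on $\chi^2$ has no logarithm, and $h=N^{-1/(2\beta+2q+1)}$ otherwise. Then $N\chi^2\le C\epsilon^2\log L$, and a small fixed $\epsilon$ proves (a) and (c). Part (b) follows from (c), since discarding data cannot reduce the minimax risk.
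\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:nopoly}]
Let $f_0\in C_c^\infty(\R)$ be a density that is positive on the interior of its support, an interval. Let $\omega\in C_c^\infty$ be nonzero and supported between the quartiles of $f_0$. For small $h$, the functions
\[
f_\pm(x)=f_0(x)\pm h^{\beta+1}\{\omega(x)\sin(x/h)\}'
\]
are densities bounded in $C^\beta$. The two joint densities of the measurements differ by
\[
\int\phi(t)\Bigl\{\prod_if_+(x_i-t)-\prod_if_-(x_i-t)\Bigr\}dt ,
\]
where $\phi$ is the standard normal density. Every term in the braces has an odd number of oscillating factors, so its frequencies in $t$ are odd multiples of $1/h$. Repeated integration by parts shows that the difference is $O(h^L)$ for every $L$, in $L^1$ with weight $1+|x|$. The two values of $\E V=\E Y$ therefore also differ by $O(h^L)$. After normalization, the laws of one auction are still $O(h^L)$ apart in total variation, while the error densities differ by order $h^\beta$ on an interval inside both sets $Q_\eta$. Take $h=N^{-\epsilon/(2\beta)}$ and $L$ large. The total variation distance between the laws of the samples tends to zero, so the minimax risk is at least a constant times $N^{-\epsilon/2}$.
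\end{proof}

\end{appendices}
\end{document}
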